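# A max-stable process with Brownian power variations, and the exact cost of removing the local-time bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robert showed that the power variations of the logarithm of the Brown–Resnick process satisfy a central limit theorem with a random bias, given by local times. We ask whether max-stability forces this bias. We construct a stationary max-stable process whose logarithm satisfies the unbiased stable central limit theorem of Brownian motion, for all power and multipower variations with powers at least 1. It is obtained by adding an arbitrarily small perturbation $A$ to the logarithm of the spectral process. Among perturbations that are Hölder continuous with an exponent above $1/2$, we determine exactly how rough $A$ must be. The unbiased theorem for a single power forces $(n/\log n)\sum_{i\le n}(A_{i/n}-A_{(i-1)/n})^2\to\infty$ in probability, and in our example the divergence can be arbitrarily slow. We also prove that a continuous simple max-stable process can be an Itô semimartingale only if its paths are absolutely continuous.

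## 1 Introduction

Sums of functions of increments are the basic statistics of infill asymptotics. For Brownian motion, and for continuous Itô semimartingales under suitable regularity conditions, power variations satisfy a stable central limit theorem with a conditionally centered limit; see Jacod and Protter (2012).

The known results for max-stable processes are different. Robert (2020) considered the process of Brown and Resnick (1977) and its deterministic time changes. For integer powers he found a random bias, proportional to the local time accumulated when the maximum passes from one spectral function to another. Chenavier and Robert (2025) found that such local times also drive the fluctuations of composite likelihood estimators for planar Brown–Resnick fields. The spectral functions are independent, so none of them knows where it will be overtaken. One might therefore expect that no choice of spectral process can remove the bias.

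We show that some choice does, and we prove two lower bounds.

* There is a stationary max-stable process whose logarithm is uniformly close to that of the Brown–Resnick process, and for which the bias vanishes. One process works for all sufficiently regular even functions of any fixed number of consecutive increments (Proposition 2).
* Among Hölder perturbations of exponent above $1/2$, removing the bias from the stable functional limit requires a discrete Dirichlet energy of larger order than $\log n$ (Proposition 3). Our example shows that this is sharp.
* No continuous simple max-stable process is an Itô semimartingale with a nonzero martingale part (Proposition 4). Robert observed that the maximum of two Brownian motions falls outside the classical theory. This obstruction persists for every spectral process and every filtration.

In the example, each spectral function modifies its small increments in proportion to its own concavity, measured on a much coarser scale. Over a fixed interval this concavity integrates to almost zero. Over the random sets where the functions are maximal, it integrates to the local time.

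Several ingredients come from earlier work. The splitting into a leading term and a crossing term is Robert's, and limit theorems for Brownian crossing functionals are in Jacod (1998). The approximation of local time behind the concavity identity is that of Bérard Bergery and Vallois (2008). That a vanishing oscillating term can leave a correction in the limit is familiar from Sussmann (1991). Local times on Hölder curves were studied by Bass and Burdzy (2001, 2023). Our level is random, so a short sewing argument in the style of Gubinelli (2004) suffices. The proof of Proposition 4 is in the spirit of Émery and Perkins (1982), who separated a Brownian motion from its local time given their sum. The closest earlier statement we know is the classification of stationary Markov max-stable processes by Dombry and Eyi-Minko (2014). We assume neither stationarity nor the Markov property.

Section 2 describes the setting and Section 3 states the results. The proofs are in the Appendix.

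## 2 Setting, definitions and assumptions

We work on a probability space $(\Omega,\mathcal F,\mathbb P)$. Let $R_1>R_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $dr/r^2$. A process $\eta$ with positive continuous paths on $[0,1]$ is *simple max-stable* if and only if it has the law of $\bigvee_jR_jV_j$. Here the $V_j$ are independent copies, independent of $(R_j)$, of a continuous process $V\ge0$ with
$$\mathbb E V_t=1\quad(0\le t\le 1),\qquad \mathbb E\sup_tV_t<\infty; \tag{1}$$
see de Haan and Ferreira (2006, Chapter 9).

Throughout, $W,W',W''$ are independent two-sided standard Brownian motions, $N=(N_1,N_2,\dots)$ is a standard Gaussian vector of the appropriate dimension, and $Y_t=W_t-|t|/2$.

**Perturbations.** A *perturbation* is a process $(A_t)_{t\in[0,1]}$ whose paths are Hölder continuous with some fixed exponent $\beta\in(1/2,1]$, and such that $V=\exp(Y+A)$ satisfies (1). It may depend on $Y$ in any way and need not be adapted. With independent copies $(Y_j,A_j)$, put
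$$Z_j=\log R_j+Y_j+A_j,\qquad X=\log\eta=\bigvee_{j\ge1}Z_j,\qquad \pi_j(t)=\mathbb I_{\{Z_{j,t}=X_t\}} .$$
We call the $Z_j$ particles. The choice $A=0$ gives the Brown–Resnick process with unit volatility. By (1), the largest index $J$ for which $\pi_J\not\equiv0$ is finite almost surely.

With $\Delta_i^nA=A_{i/n}-A_{(i-1)/n}$, the *energy* of $A$ is
$$\mathcal E_n(A)=n\sum_{i=1}^n(\Delta_i^nA)^2 .$$

Let $\ell^{jk}_t$ be the occupation density, with respect to $dt$, of $(Y_j+A_j)-(Y_k+A_k)$ on $[0,t]$, evaluated at the level $\log(R_k/R_j)$. Lemma 3 below shows that it exists. The local time of the maximum is
$$\Lambda_t=\sum_{j<k}\int_0^t\pi_j(s)\pi_k(s)\,d\ell^{jk}_s .$$

**Test functions.** A function $f:\mathbb R^d\to\mathbb R$ is *admissible* if it is locally Lipschitz, its gradient has polynomial growth, and
$$\sum_{l=1}^d\mathbb E\,\partial_lf(N)=0,\qquad \mathbb E\sup_{|y|\le r}|f(N+y)-f(N)-y\cdot\nabla f(N)|=O(r^2)\quad(r\to0). \tag{2}$$
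The first condition holds for even $f$. The second holds for $C^2$ functions whose second derivatives have polynomial growth. It also holds for $|x|^p$ with real $p\ge1$, since by convexity the supremum is at most $r(f'(N+r)-f'(N-r))$. Expanding the product then shows that $\prod_l|x_l|^{p_l}$ is admissible when all $p_l\ge1$.

Write $\underline\Delta_i^nX=\sqrt n(\Delta_i^nX,\dots,\Delta_{i+d-1}^nX)$ and $m_f=\mathbb Ef(N)$, and set
$$B(f,X)^n_t=\frac1n\sum_{i=1}^{\lfloor nt\rfloor-d}f(\underline\Delta_i^nX),\qquad U^n_t=\sqrt n\,\big(B(f,X)^n_t-m_ft\big).$$
Let $v_f^2$ be the long-run variance of the sequence $f(N_i,\dots,N_{i+d-1})$, $i\ge1$.

We write $\overset{\mathcal L-s}{\Longrightarrow}$ for $\mathcal F$-stable convergence in law in $D[0,1]$, and $\tilde W$ for a Brownian motion independent of $\mathcal F$. We say that *the unbiased theorem holds for $f$* if $U^n\overset{\mathcal L-s}{\Longrightarrow}v_f\tilde W$. This is the limit theorem that holds when $X$ is a Brownian motion.

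## 3 Asymptotic behavior of the variations of max-stable processes

### 3.1 Perturbed Brown–Resnick processes

For $s\in((i-1)/n,i/n]$, define
$$\Gamma^n_j(s)=\sum_{l=1}^d\partial_lf(\underline\Delta^n_{i-l+1}Y_j),\qquad \dot A^n_j(s)=n\Delta_i^nA_j .$$
With $M^z=(W+z)\vee W'$, set
$$Q^n_t=\sum_j\int_0^t\pi_j\Gamma_j^n\dot A_j^n\,ds,\qquad \lambda_f=\int_{\mathbb R}\big(\mathbb Ef(\underline\Delta^1_1M^z)-m_f\big)\,dz .$$

**Proposition 1.** *Let $A$ be a perturbation and let $f$ be admissible. There are processes $S^n\overset{\mathcal L-s}{\Longrightarrow}v_f\tilde W$ and random variables $\rho_n\to0$ in probability such that*
$$\sup_{t\le1}|U^n_t-S^n_t-\lambda_f\Lambda_t-Q^n_t|\le\rho_n\Big(1+n^{-1/7}\sum_{j\le J}\mathcal E_n(A_j)\Big). \tag{3}$$
*If the paths of $A$ are absolutely continuous with square-integrable derivative, then $U^n\overset{\mathcal L-s}{\Longrightarrow}\lambda_f\Lambda+v_f\tilde W$. For $f(x)=|x|^p$ with $p\ge1$, we have $\lambda_f<0$.*

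**Remark 1.** For $A=0$ and integer $p$, the limit is that of Robert's Proposition 3 with $\sigma=1$; his local times equal $2\ell^{jk}$. Proposition 1 also covers the non-integer powers anticipated in his Remark 1.

### 3.2 A stationary max-stable process without bias

Fix $\varepsilon>0$, $\theta\in\mathbb R$ and a positive sequence $\omega_n\to\infty$. We construct $A$ so that $Q^n\to(\theta-1)\lambda_f\Lambda$ for every admissible $f$.

Seen backwards from a crossing, the increments of the maximum look like $W^\wedge=W\wedge W'$. We first encode this law in bounded functionals. For an integer $T\ge1$ and a path $v$, let $\Pi_Tv=(v(l2^{-T}))_{1\le l\le2^T}$. Truncating $\Pi_TW^\wedge$ and adding a small independent vector, we obtain a random vector $y^T$ with a smooth compactly supported density and
$$\big(\mathbb E|y^T-\Pi_TW^\wedge|_\infty^T\big)^{1/T}\le2^{-T}. \tag{4}$$
Let $q_T$ be the density of $y^T$ with respect to the law of $\Pi_TW$, and put
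$$\psi_T(v)=\frac{q_T(\Pi_Tv)-1}{T}.$$
Then $\mathbb E\psi_T(W)=0$, and there are nondecreasing constants $c_T\ge T$ with
$$|\psi_T|\le c_T,\qquad|\psi_T(v)-\psi_T(v')|\le c_T\,2^{-T}\sum_{l\le 2^T}|v-v'|(l2^{-T}). \tag{5}$$

Let $k_n=\lceil22\log_2n\rceil$. Choose a nondecreasing sequence of positive integers $T_k\to\infty$ that takes each value $T\ge1$ at least $T$ times. Let it grow so slowly that $\bar c_k=c_{T_k}$ satisfies
$$\bar c_k=O(k),\qquad \bar c_{k_n}^{\,6}=O(\omega_n). \tag{6}$$

For $w\in C(\mathbb R)$, define the rescaled past and the concavity at time $s$ by
$$w^{s,h}(r)=\frac{w_s-w_{s-hr}}{\sqrt h}\quad(r\ge0),\qquad \zeta_\tau(s;w)=\frac{2w_s-w_{s-\tau}-w_{s+\tau}}{2\tau}.$$
Let $[x]_c$ be the projection of $x$ on $[-c,c]$, and set
$$b_k(s;w)=\zeta_{1/T_k}(s;w)\,\psi_{T_k}(w^{s,2^{-k}}),$$
$$\alpha(t;w)=\sum_{k\ge1}\Big[(\theta-1)\int_{t-1}^t(1-t+s)\,b_k(s;w)\,ds\Big]_{\varepsilon/(4k^2)},\qquad A_t=\alpha(t;Y)-\log\mathbb Ee^{\alpha(0;Y)}. \tag{7}$$

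**Proposition 2.** *The process $A$ in (7) is a perturbation with the following properties.*

1. *The max-stable process $\eta$ is stationary, and $|A|\le\varepsilon$. In particular $\log\eta$ stays within $\varepsilon$ of the logarithm of the Brown–Resnick process.*
2. *On $[0,1]$, $A$ has almost surely the modulus of continuity $O(h\log^3(1/h))$, and $\mathcal E_n(A)=O_P(\omega_n\log n)$.*
3. *For every $d$ and every admissible $f:\mathbb R^d\to\mathbb R$,*
$$U^n\overset{\mathcal L-s}{\Longrightarrow}\theta\lambda_f\Lambda+v_f\tilde W .$$

*In particular, for $\theta=0$ the unbiased theorem holds for all admissible $f$.*

The crossings have not disappeared: $\mathbb P(\Lambda_1>0)>0$ for every perturbation, by Step 1 of Section 4.4.

### 3.3 Lower bounds

The factor $\omega_n$ in Proposition 2 cannot be dropped, even along a subsequence and for a single power.

**Proposition 3.** *Let $A$ be a perturbation. Suppose that the unbiased theorem holds for one admissible $f$ with $\lambda_f\ne0$, for instance $f(x)=|x|^p$ for one $p\ge1$. Then $\mathcal E_n(A)/\log n\to\infty$ in probability.*

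The last result makes no assumption on the spectral process.

**Proposition 4.** *Let $\eta$ be a simple max-stable process with positive continuous paths on $[0,1]$. If $\eta$ is an Itô semimartingale in some filtration, then its martingale part vanishes, so its paths are absolutely continuous.*

**Remark 2.** The logarithm of the process in Proposition 2 has quadratic variation $t$. For $\theta=0$ it therefore obeys the Brownian limit theorem for every admissible $f$, although it is not an Itô semimartingale in any filtration.

## 4 Appendix

The letter $C$ denotes constants whose value may change. We write $\tilde O_P(u_n)$ for $O_P(u_n\log^Cn)$, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, $|\cdot|_2$ for the norm of $L^2[0,1]$, and $|I|$ for Lebesgue measure. We put $\delta=\beta/2-1/4>0$.

### 4.1 Preliminaries

Convergence in probability, tightness and the stable convergences above may be checked on events of probability close to one. They are also unaffected by an equivalent change of measure. This allows three reductions.

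* Since $J<\infty$, we keep only a fixed number $m$ of particles.
* By the Cameron–Martin theorem, we take $Y_1,\dots,Y_m$ to be standard Brownian motions on $[-3,3]$. The pairs $(Y_j,A_j)$ remain independent of each other and of $(R_j)$.
* In estimates involving the Hölder constant of $A_j$, we take that constant to be bounded, by replacing $A_j$ with $0$ when it is large.

For a pair of particles, say $1$ and $2$, put
$$D^0=Y_1-Y_2,\qquad g=A_1-A_2,\qquad D=D^0+g,\qquad a_*=\log(R_2/R_1).$$
Thus $Z_1>Z_2$ exactly when $D>a_*$. For $j<k$, the ratio $R_k/R_j$ has the Beta$(j,k-j)$ law. Hence for every pair the level $a_*$ has a bounded density and is independent of the paths. If $\Phi(a)$ is a function of the paths and of $a$, then
$$\mathbb E|\Phi(a_*)|\le C\|\Phi\|,\qquad\text{where }\ \|\Phi\|=\mathbb E\int_{\mathbb R}|\Phi(a)|\,da. \tag{8}$$
The norm $\|\cdot\|$ is invariant under random translations of $a$. This is what allows $A$ to anticipate.

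Let $\mathcal T$ be the closed set of times at which two particles attain the maximum, and let $\mathcal T^h$ be its closed $h$-neighborhood. The $\pi_j$ are constant on every interval that misses $\mathcal T$.

**Lemma 1.** *We have $|\mathcal T^h|=O_P(\sqrt h)$. Almost surely, no three particles coincide at any time.*

*Proof.* Cut $[0,1]$ into $\lceil1/h\rceil$ equal intervals $I$. The number of them on which $D$ takes the value $a$ has norm $\sum_I\mathbb E|D(I)|\le Ch^{-1/2}$. The first claim follows from (8).

Now cut $[0,1]$ into $r$ equal intervals. On each, the curve $(Y_1-Y_2,Y_1-Y_3)+(A_1-A_2,A_1-A_3)$ lies in a translate of the $Cr^{-\beta}$-neighborhood of its Brownian part. By scaling, the mean area of the whole curve is at most the mean area of the $Cr^{1/2-\beta}$-neighborhood of the Brownian part on $[0,1]$. This tends to $0$, because a planar Brownian path has zero area. The point $(\log(R_2/R_1),\log(R_3/R_1))$ is independent of the curve and has a density, so it is almost surely missed. Other triples are treated in the same way. ∎

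**Reduction to pairs.** By Lemma 1 and uniform continuity, there are a random $c>0$ and a random finite partition of $[0,1]$ into intervals with the following property: on the $c$-neighborhood of each interval, all but two particles stay below $X-c$. Over such an interval, $\Lambda$ and the sums and integrals considered below have, for large $n$, the same increments as in the system formed by these two particles. So an approximation in probability, uniform in $t$, holds for $m$ particles once it holds for every pair.

**Lemma 2.** *Let $I\subset[0,1]$ be an interval. Let $\Phi$ be a random function with values in a finite-dimensional normed space, constant on each of the two half-lines outside $D^0(I)$. Assume that*
$$\mathbb E\int|\Phi(a+u)-\Phi(a)|^2da\le C|I||u|\qquad(u\in\mathbb R). \tag{9}$$
*Then, for all random variables $x,x'$ with $|x-x'|\le C|I|^\beta$,*
$$\|\Phi(\cdot-x)-\Phi(\cdot-x')\|\le C|I|^{1+\delta},$$
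*with a constant that does not depend on the normed space.*

*Proof.* Let $r=C|I|^\beta$, and let $\phi(u)$ be the $L^2(da)$ norm of $\Phi(\cdot+u)-\Phi$. We have $\phi(u)\le\phi(u')+\phi(u-u')$. Squaring and averaging over $|u'|\le r$ gives
$$\sup_{|u|\le r}\phi(u)^2\le\frac2r\int_{-2r}^{2r}\phi(u)^2du,$$
whose mean is at most $C|I|r$. The difference to be estimated vanishes outside an interval of length $|D^0(I)|+r$, whose mean is at most $C|I|^{1/2}$. The Cauchy–Schwarz inequality gives the bound $C|I|^{1/4}(|I|r)^{1/2}=C|I|^{1+\delta}$. ∎

Let $\ell^0_I$ be the occupation density of $D^0$ on $I$.

**Lemma 3.** *The process $D$ has an occupation density $\ell_I$ on every interval $I=[s,t]\subset[0,1]$, and*
$$\|\ell_I-\ell^0_I(\cdot-g_s)\|\le C|I|^{1+\delta}. \tag{10}$$
*There is a version such that, for almost every $(\omega,a)$, the function $t\mapsto\ell_t(a)=\ell_{[0,t]}(a)$ is continuous, nondecreasing, and grows only on $\{D=a\}$.*

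*Proof.* We have $\mathbb E|\int_Ie^{\mathrm i\xi D^0_s}ds|^2\le2|I|/\xi^2$. By Plancherel's identity, $\ell^0_I$ satisfies (9).

Split $I$ into $2^k$ equal intervals $I'$, with left ends $s'$, and form $\sum_{I'}\ell^0_{I'}(\cdot-g_{s'})$. By Lemma 2, consecutive sums differ in norm by at most $C2^{-k\delta}|I|^{1+\delta}$. They therefore converge, and the limit satisfies (10). They are the occupation densities of processes converging uniformly to $D$, so the limit is the occupation density of $D$. In particular it is nonnegative, additive in $I$, and zero outside $D(I)$.

Over the dyadic intervals $I'$ of length $2^{-k}$,
$$\max_{I'}\ell_{I'}(a)\le\max_{I'}\sup_x\ell^0_{I'}(x)+\sum_{I'}|\ell_{I'}(a)-\ell^0_{I'}(a-g_{s'})| .$$
The first term tends to $0$ by joint continuity of Brownian local time. The second tends to $0$ almost everywhere, since its norms are summable in $k$. Hence $\ell_t(a)$ extends continuously from dyadic $t$. ∎

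**Lemma 4.** *Let $F:\mathbb R^{2d}\times\mathbb R\to\mathbb R$ be measurable, with $|F(x,z)|\le C(1+|x|)^C\mathbb I_{\{|z|\le C|x|\}}$, and suppose that $x\mapsto F(x,\cdot)$ is continuous in $L^1(\mathbb R)$. Put $\bar F(z)=\mathbb EF(N,z)$ and $\lambda=\int\bar F$.*

*For $0\le u<h$, let $s_i=u+ih$. Let $x_i$ list the increments of $Z_1$ and $Z_2$ over $[s_i,s_{i+1}],\dots,[s_{i+d-1},s_{i+d}]$, divided by $\sqrt h$. Then, as $h\to0$, uniformly in $u$,*
$$\Big\|\sup_{t\le1}\Big|\sqrt h\sum_{i\ge0:\ s_{i+d}\le t}F\Big(x_i,\frac{D_{s_i}-a}{\sqrt h}\Big)-\lambda\ell_t(a)\Big|\Big\|\to0 .$$

*Proof.* We may assume that $F\ge0$. Both terms are then nondecreasing in $t$, and $\|\max_{I'}\ell_{I'}\|\to0$ along dyadic partitions by dominated convergence. So it suffices to treat a fixed $t$.

Fix $r$ and group the terms into blocks of $r$ consecutive indices. Each term has norm at most $Ch$, and $\|\ell_I\|=|I|$, so the leftover pieces at the ends are negligible.

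In the block with time interval $I=[s,s+rh]$, replace $x_i$ by the corresponding vector $x_i^0$ for $(Y_1,Y_2)$, and replace $D_{s_i}$ by $D^0_{s_i}+g_s$. The arguments of $F$ move by at most $\epsilon=C_rh^{\beta-1/2}$. Each term therefore changes in norm by at most
$$h\,\mathbb E\sup_{|y|,|v|\le\epsilon}\int|F(N+y,z+v)-F(N,z)|\,dz=o(h),$$
by dominated convergence. By translation invariance and scaling, the new block sum differs in norm from $\lambda\ell^0_I(\cdot-g_s)$ by $|I|e_r$, where
$$e_r=\Big\|r^{-1/2}\sum_{0\le i<r}F\big(x_i^0,\sqrt r(D^0_{i/r}-a)\big)-\lambda\ell^0_{[0,1]}(a)\Big\|$$
is computed with step $1/r$. By (10), the total error has upper limit at most $e_r$.

It remains to show that $e_r\to0$. The functions involved vanish outside an interval of bounded mean length, so it suffices to prove convergence in $L^2(\mathbb P\otimes da)$. Replacing $F$ by $\bar F$ costs $O(r^{-1/2})$ in squared norm. Indeed, the $r$ differences have squared norms $O(r^{-3/2})$ and are orthogonal at lags $\ge d$.

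After this replacement, the Fourier transform of the sum is
$$\hat{\bar F}(-\xi/\sqrt r)\cdot\frac1r\sum_{i<r}e^{\mathrm i\xi D^0_{i/r}} .$$
It converges pointwise and boundedly to the transform of $\lambda\ell^0_{[0,1]}$. The second factor has mean square at most $1/r+2/\xi^2$. Since $\bar F\in L^1\cap L^2$, the region $|\xi|>b$ contributes at most $C(r^{-1/2}+1/b)$ to the squared norm. Letting $r\to\infty$ and then $b\to\infty$ completes the proof. ∎

We finally need a formula for $\lambda_f$. For $s\in(l-1,l)$, $1\le l\le d$, and $v\in C[0,d]$, put
$$G_s(v)=\mathbb E\,\partial_lf\big(x_1,\dots,x_{l-1},\ v(s-l+1)+\sqrt{l-s}\,N_l,\ N_{l+1},\dots,N_d\big),$$
where $x_i=v(s-i+1)-v(s-i)$. Thus $G_s(W^{s,1})$ is the conditional mean of $\partial_lf(\underline\Delta^1_1W)$ given the past at time $s$. Let $G=\int_0^dG_s\,ds$.

**Lemma 5.** *We have $\mathbb EG(W)=0$, $\mathbb EG(W^\wedge)=\lambda_f$, and*
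$$|G(v)-G(v')|\le C(1+|v|_\infty+|v'|_\infty)^C|v-v'|_\infty. \tag{11}$$

*Proof.* The first identity is the first condition in (2). Gaussian integration by parts gives $G_s(v)=(l-s)^{-1/2}\mathbb E[N_lf(\cdots)]$, and (11) follows.

By Tanaka's formula, $M^z-M^z_0$ is a Brownian motion plus the occupation density $\ell'_s(z)$ of $W'-W$ at $z$. Consider the expression defining $G_s$, with $f$ in place of $\partial_lf$. On each interval $(l-1,l)$ it solves the backward heat equation in the current increment, and its space derivative is $G_s$. Itô's formula therefore gives
$$\mathbb Ef(\underline\Delta_1^1M^z)-m_f=\mathbb E\int_0^dG_s\big((M^z)^{s,1}\big)\,d\ell'_s(z).$$
Integrate over $z$. The extended occupation formula (Revuz and Yor 1999, Exercise VI.1.15) states that, pathwise,
$$\iint H(s,z)\,d\ell_s'(z)\,dz=\int H(s,W'_s-W_s)\,ds.$$
For $z=W'_s-W_s$ we have $(M^z)^{s,1}=W^{s,1}\wedge (W')^{s,1}$, which has the law of $W^\wedge$. Polynomial growth justifies the interchanges. ∎

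### 4.2 Proof of Proposition 1

Write $\pi_{j,i}=\pi_j((i-1)/n)$. Almost surely there is no tie at a grid point. Up to $O(n^{-1/2})$, $U^n_t$ is the sum of
$$S^n_t=\frac1{\sqrt n}\sum_{i,j}\pi_{j,i}\big(f(\underline\Delta^n_iY_j)-m_f\big),$$
$$I^n_{1,t}=\frac1{\sqrt n}\sum_{i,j}\pi_{j,i}\big(f(\underline\Delta^n_iX)-f(\underline\Delta^n_iZ_j)\big),\qquad I^n_{2,t}=\frac1{\sqrt n}\sum_{i,j}\pi_{j,i}\big(f(\underline\Delta^n_iZ_j)-f(\underline\Delta^n_iY_j)\big),$$
where $1\le i\le\lfloor nt\rfloor-d$.

**Step 1) Replacing $A$ by a step function in $S^n$.** Let $A_j^{(r)}$ equal $\lfloor rA_{j,l/r}\rfloor/r$ on $[l/r,(l+1)/r)$. Define $S^{n,r}$ like $S^n$, with the indicators computed from the $A^{(r)}_j$. We claim that, for every $\epsilon>0$,
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_t|S^n_t-S_t^{n,r}|>\epsilon\Big)=0. \tag{12}$$
Since $A_j^{(r)}\to A_j$ uniformly, the reduction to pairs applies.

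Put $\chi_i=f(\underline\Delta^n_iY_1)-f(\underline\Delta^n_iY_2)$. For an interval $I=[s,s')$ with ends on the grid, let $\Phi_I(a)$ be the vector of partial sums of
$$n^{-1/2}\chi_i\,\mathbb I_{\{D^0_{(i-1)/n}>a\}},\qquad (i-1)/n\in I,$$
with the maximum norm. In each residue class of $i$ modulo $d$, these terms are martingale differences. Doob's inequality, followed by integration in $a$, gives (9).

Define $\tilde\Phi_I$ in the same way with $D$ in place of $D^0$, and let $e(I)=\|\tilde\Phi_I-\Phi_I(\cdot-g_s)\|$. We have $e(I)=0$ when $|I|=1/n$. Otherwise split $I$ into grid intervals $I',I''$ of length at most $2|I|/3$. Lemma 2 gives
$$e(I)\le e(I')+e(I'')+C|I|^{1+\delta}.$$
Iterating yields $e(I)\le C|I|^{1+\delta}\sum_{k\ge0}(2/3)^{k\delta}$.

Apply this to the grid points in each $[l/r,(l+1)/r)$, and use Lemma 2 once more for the rounding. With (8) we obtain $\mathbb E\sup_t|S^n_t-S^{n,r}_t|\le Cr^{-\delta}$ for $n\ge2r$. This proves (12).

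**Step 2) Convergence of $S^n$.** By (12), it suffices to prove that $S^{n,r}\overset{\mathcal L-s}{\Longrightarrow}v_f\tilde W$ for each $r$. The vector $(A^{(r)}_j)_{j\le m}$ takes countably many values, and the asserted convergence is stable. We may therefore treat each value separately, as a deterministic step function.

The indicators $\pi_j$ are then adapted to the filtration generated by $(R_j)$ and the Brownian motions. Their discontinuity sets have measure zero, so they are Riemann integrable. By Doob's inequality, replacing $\pi_j(s)$ by $\pi_j(\lfloor r's\rfloor/r')$ causes a uniform error that vanishes in $L^2$ as $n\to\infty$ and then $r'\to\infty$.

Consider the $m$ processes $n^{-1/2}\sum_i(f(\underline\Delta^n_iY_j)-m_f)$. By the invariance principle for finitely dependent sequences, they converge, jointly with $(Y_j)$, to independent Brownian motions of variance $v_f^2$. These are independent of $(Y_j)$, because the relevant covariance is $\sum_l\mathbb E[N_lf(N)]=\sum_l\mathbb E\partial_lf(N)=0$. The processes are functions of $(Y_j)$, so the convergence is stable.

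Following one of these limits on each of $r'$ intervals, according to an $\mathcal F$-measurable choice, again produces a Brownian motion of variance $v_f^2$ independent of $\mathcal F$. Hence $S^n\overset{\mathcal L-s}{\Longrightarrow}v_f\tilde W$.

**Step 3) The crossing term.** For $x=(x',x'')\in\mathbb R^{2d}$, consider the two walks with increments $x'$ and $x''$, started at $z$ and $0$. Let $\mu(x,z)$ be the vector of increments of their maximum. The function
$$F(x,z)=f(\mu(x,z))-f(x')\mathbb I_{\{z>0\}}-f(x'')\mathbb I_{\{z\le0\}}$$
satisfies the assumptions of Lemma 4, with $\lambda=\lambda_f$. By (8) and the reduction to pairs, $I_1^n\to\lambda_f\Lambda$ uniformly in probability.

**Step 4) Linearization.** Fix $j\le J$ and put $y_i=\underline\Delta^n_iA_j$. Then $\max_i|y_i|\to0$ and $\sum_i|y_i|^2\le d\,\mathcal E_n(A_j)$. Also $\max_i|\underline\Delta_i^nY_j|=\tilde O_P(1)$.

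In $I_2^n$, replace each difference by $y_i\cdot\nabla f(\underline\Delta_i^nY_j)$. By (2), the indices with $|y_i|\le n^{-1/3}$ cause a total error $O_P(n^{-1/6})$. The others cause an error at most
$$\tilde O_P(n^{-1/2})\sum_i|y_i|\,\mathbb I_{\{|y_i|>n^{-1/3}\}}\le\tilde O_P(n^{-1/6})\,\mathcal E_n(A_j).$$

Now collect the terms containing a given increment $\Delta^n_iA_j$. Up to boundary terms of size $\tilde O_P(n^{-\beta})$, we obtain $Q^n$, except that $\pi_j(s)$ is evaluated at times within $d/n$ of $s$. This matters only for $s\in\mathcal T^{d/n}$. By Lemma 1 and the Cauchy–Schwarz inequality, the resulting error is $\tilde O_P(n^{-1/4})\mathcal E_n(A_j)^{1/2}$. This proves (3).

**Step 5) The remaining assertions.** The values of $\Gamma_j^n$ on successive grid cells are centered, have bounded moments, and are independent at lags $\ge2d$. Hence $|\Gamma_j^n|_2=O_P(1)$, and $\sup_t|\int_0^t\Gamma_j^n\,ds|\to0$ in probability. Approximation by step functions gives, for every random $H\in L^2[0,1]$,
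$$\sup_t\Big|\int_0^tH\,\Gamma_j^n\,ds\Big|\to0\quad\text{in probability}. \tag{13}$$
If $A_j$ is absolutely continuous with $A_j'\in L^2$, then $\mathcal E_n(A_j)\le|A_j'|_2^2$ and $\dot A_j^n\to A_j'$ in $L^2$. So $Q^n\to0$ by (13), and (3) gives the stated limit.

For $f(x)=|x|^p$, $G_s(v)$ is a strictly increasing function of $v(s)$. Lemma 5 gives $\lambda_f=\mathbb EG(W^\wedge)<\mathbb EG(W)=0$. ∎

### 4.3 Proof of Proposition 2

**Step 1) Stationarity.** The series in (7) converges uniformly and $|\alpha|\le\varepsilon/2$. So $A$ is continuous and $|A|\le\varepsilon$.

Under the original measure, the law of the point process $\{\log R_j+Y_j\}$ on $C(\mathbb R)$ is invariant under time shifts (Brown and Resnick 1977; Kabluchko, Schlather and de Haan 2009). The map $w\mapsto w+\alpha(\cdot;w)$ commutes with time shifts and with the addition of constants. Hence $\eta$ is stationary. Since $\mathbb P(\eta_t\le x)=\exp(-\mathbb EV_t/x)$, we get $\mathbb EV_t=\mathbb EV_0=1$, and (1) holds.

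We now pass to the measure of Section 4.1, and omit the particle index when only one particle is involved. Write
$$\zeta^k(s)=\zeta_{1/T_k}(s;Y),\qquad\Psi_k(s)=\psi_{T_k}(Y^{s,2^{-k}}),\qquad b_k=\zeta^k\Psi_k .$$
There is a random variable $K$ with all moments finite such that, on $[-1,1]$,
$$|\zeta^k|\le K\bar c_k,\qquad|\zeta^k(s)-\zeta^k(s')|\le K\bar c_k|s-s'|^{1/4}. \tag{14}$$

**Step 2) Regularity.** Let $P_k(t)=\int_0^tb_k\,ds$. The process $\Psi_k$ is centered, bounded by $\bar c_k$, and has dependence range $2^{-k}$. So $\|\int_I\Psi_k\|_2\le C\bar c_k2^{-k/2}$ for every interval $I\subset[-1,1]$. Freezing $\zeta^k$ on intervals of length $1/r$ and using (14), we get
$$\mathbb E\sup_{[-1,1]}|P_k|\le C\bar c_k^2\big(r^{-1/4}+r2^{-k/2}\big).$$
Take $r=\lceil2^{2k/5}\rceil$. By (6) and the Borel–Cantelli lemma, almost surely $\sup_{[-1,1]}|P_k|\le2^{-k/11}$ for all large $k$.

The integral in (7) equals $P_k(t)-\int_{t-1}^tP_k(s)\,ds$. So only finitely many truncations are active on $[0,1]$, and there
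$$A=(\theta-1)\sum_kP_k+L,\qquad \sum_{k>k_n}\sup|P_k|=O(n^{-2}), \tag{15}$$
where $L$ is a random Lipschitz function. Since $|b_k|\le CKk^2$, it follows that $|A_t-A_s|=O(n^{-1}\log^3n)$ for $|t-s|\le1/n$. This is the stated modulus of continuity. In particular $A$ is a perturbation, and the right side of (3) tends to $0$ in probability.

**Step 3) Energy.** Let $k<k'$. Deleting the increments of $Y$ on $[s-2^{-k'},s]$ makes $\Psi_k(s)$ independent of the centered variable $\Psi_{k'}(s)$. By (5), it changes $\Psi_k(s)$ by at most $C\bar c_k2^{-(k'-k)/2}$ in $L^2$. Therefore
$$|\mathbb E\Psi_k(s)\Psi_{k'}(s)|\le C\bar c_{k'}^{\,2}\,2^{-(k'-k)/2}.$$
Group the indices $k\le k_n$ by the value of $T_k$. There are at most $\bar c_{k_n}$ groups. Within a group, $\zeta^k$ does not depend on $k$, and $\|\sum\Psi_k(s)\|_2\le C\bar c_{k_n}\sqrt{k_n}$. By (14), (15) and Jensen's inequality,
$$\mathcal E_n(A)^{1/2}\le C\Big|\sum_{k\le k_n}b_k\Big|_2+O_P(1)=O_P\big(\bar c_{k_n}^{\,3}\sqrt{\log n}\big).$$
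With (6), this proves assertion 2.

**Step 4) Averaging the fine scales.** On a grid cell that misses $\mathcal T$, the product $\pi_j\Gamma_j^n$ is constant. The other cells have total length $O_P(n^{-1/2})$. By (15), we may therefore replace $\dot A^n_j$ in $Q^n$ by $(\theta-1)\sum_{k\le k_n}b_{j,k}+L_j'$, at a cost $\tilde O_P(n^{-1/2})$. The term $L_j'$ is negligible by (13). Thus, uniformly in $t$,
$$Q^n_t=(\theta-1)\sum_j\sum_{k\le k_n}\int_0^t\pi_j\zeta^k_j\,\Gamma_j^n\Psi_{j,k}\,ds+o_P(1).$$

Put
$$\gamma_{n,k}=n\int_0^{1/n}\mathbb E[\Gamma^n(s)\Psi_k(s)]\,ds,\qquad\Theta_{n,k}=\Gamma^n\Psi_k-\gamma_{n,k}.$$
We claim that, for every interval $I\subset[0,1]$,
$$\Big\|\int_I\Theta_{n,k}\,ds\Big\|_2\le C\bar c_kn^{-1/4}. \tag{16}$$
Incomplete cells contribute $O(\bar c_k/n)$. For the complete cells there are two cases.

* Suppose that $2^{-k}\le n^{-1/2}$. The cell integrals of $\Theta_{n,k}$ are centered, of size $O(\bar c_k/n)$ in $L^2$, and independent at lags larger than $C\sqrt n$. This gives (16).
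* Suppose that $2^{-k}>n^{-1/2}$. On the $i$th cell, replace $\Psi_k(s)$ by $\Psi_k((i-d)/n)$. By (5), the change is at most $C\bar c_k2^{k/2}n^{-1/2}\le C\bar c_kn^{-1/4}$ in $L^4$. The new products with $\Gamma^n$ are centered and orthogonal at lags $\ge2d$. This gives $|\gamma_{n,k}|\le C\bar c_kn^{-1/4}$, and then (16).

Cut $[0,1]$ into $r=\lceil n^{1/5}\rceil$ equal intervals. Those that meet $\mathcal T$ or contain $t$ have total length $O_P(r^{-1/2})$. On each of the others, $\pi_j\zeta_j^k$ varies by at most $K\bar c_kr^{-1/4}$. Moreover $\max_{k\le k_n}\sup_s|\Theta_{n,k}(s)|=\tilde O_P(1)$. By (16), replacing every $\Gamma^n_j\Psi_{j,k}$ by $\gamma_{n,k}$ costs $\tilde O_P(r^{-1/4}+rn^{-1/4})=o_P(1)$. Hence, uniformly in $t$,
$$Q_t^n=(\theta-1)\sum_{k\le k_n}\gamma_{n,k}\sum_j\int_0^t\pi_j\zeta^k_j\,ds+o_P(1). \tag{17}$$

**Step 5) The weights.** We prove that
$$\sup_n\sum_k|\gamma_{n,k}|<\infty,\qquad\gamma_{n,k}\to0\ \text{ for each }k,\qquad\sum_{k\le k_n}\gamma_{n,k}\to\lambda_f. \tag{18}$$
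Let $T=T_k$, $x=2^k/n$ and $\mathsf S_xv=x^{-1/2}v(x\,\cdot)$. Conditioning $\Gamma^n(s)$ on the past at time $s$, and using $\mathbb EG(W)=0$, we obtain
$$\gamma_{n,k}=\mathbb E[G(\mathsf S_xW)\psi_T(W)]=T^{-1}\mathbb EG(\mathsf S_x\hat W),$$
where $\hat W$ has density $q_T\circ\Pi_T$ with respect to Wiener measure. We can take
$$\hat W=W''+\mathcal I(y^T-\Pi_TW''),$$
where $W''$ is independent of $(y^T,W^\wedge)$, and $\mathcal I$ is linear interpolation on the grid of mesh $2^{-T}$, started at $0$ and constant after time $1$.

Fix $q\ge1$. In the following bounds the supremum is taken over $[0,d]$. By (4), the constants do not depend on $T$.

* For $x\ge1/d$, $\|\sup|\mathsf S_x\hat W-\mathsf S_xW''|\|_q\le Cx^{-1/2}$, because $|y^T-\Pi_TW''|_\infty$ is bounded in $L^q$.
* For $x\le2^{-T}$, the same quantity is at most $C(2^Tx)^{1/2}$, because the first $d$ slopes of the interpolation are $O(2^{T/2})$ in $L^q$.
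* For $2^{-T}\le x\le1/d$, $\|\sup|\mathsf S_x\hat W-\mathsf S_xW^\wedge|\|_q\le C(2^Tx)^{-1/4}$. Indeed, on $[0,dx]$ the interpolation errors of $W''$ and $W^\wedge$ are at most $2^{-T/4}$ times their $\frac14$-Hölder seminorms on $[0,(d+1)x]$. These seminorms are $O(x^{1/4})$ in $L^q$, and (4) controls the remaining term.

The laws of $W''$ and $W^\wedge$ are invariant under $\mathsf S_x$. With $\nu=\log_2n$, Lemma 5 therefore gives
$$T_k\gamma_{n,k}=\lambda_f\,\mathbb I_{\{k\le\nu<k+T_k\}}+O\big(2^{-|k-\nu|/4}+2^{-|k+T_k-\nu|/4}\big).$$
Since $k+T_k$ is strictly increasing, the error terms have a bounded sum over $k$. Each tends to $0$ as $n\to\infty$. After division by $T_k\to\infty$, their sum tends to $0$.

Now let $T=T_{\lfloor\nu\rfloor}$. For $\nu-T<k\le\nu$ we have $T_k\in\{T-1,T\}$. So the indicator equals $1$ for $T-1$ or $T$ indices, each with weight $1/(T-1)$ or $1/T$. This proves (18).

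**Step 6) Concavity integrates to local time.** For two particles, we claim that
$$\mathbb E\sup_t\Big|\sum_{j=1,2}\int_0^t\pi_j(s)\,\zeta_\tau(s;Y_j)\,ds-\ell_t(a_*)\Big|\to0\qquad(\tau\to0). \tag{19}$$
For almost every $s$, the summed integrand is $\zeta_\tau(s;Y_2)+\mathbb I_{\{D_s>a_*\}}\zeta_\tau(s;D^0)$. A change of variable turns its integral into
$$\frac1{2\tau}\int_0^{(t-\tau)_+}\big(\mathbb I_{\{D_{s+\tau}>a_*\}}-\mathbb I_{\{D_s>a_*\}}\big)\big(D^0_{s+\tau}-D^0_s\big)\,ds,$$
up to boundary terms. These are bounded by a constant times the moduli of continuity of $Y_1$ and $Y_2$ at $\tau$, so they vanish in $L^1$.

By (8), replacing $D^0$ by $D$ in the last factor costs at most
$$C\tau^{\beta-1}\int_0^{1-\tau}\mathbb E|D_{s+\tau}-D_s|\,ds\le C\tau^{\beta-1/2}.$$
The resulting integral is the average over $u\in[0,\tau)$ of the sums in Lemma 4, with $h=\tau$, $d=1$ and
$$F(x,z)=\tfrac12(x_1-x_2)\big(\mathbb I_{\{z+x_1-x_2>0\}}-\mathbb I_{\{z>0\}}\big).$$
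Here $\lambda=\frac12\mathbb E(N_1-N_2)^2=1$, which proves (19).

By (18), (19) and the Toeplitz lemma in $L^1$, the double sum in (17) converges uniformly in probability to $\lambda_f\Lambda$ for two particles. The reduction to pairs extends this to $m$ particles. Hence $Q^n\to(\theta-1)\lambda_f\Lambda$, and (3) gives assertion 3. ∎

### 4.4 Proof of Proposition 3

Suppose that the conclusion fails. Then, along a subsequence to which we restrict $n$, we have $\mathbb P(\mathcal E_n(A)\le b\log n)\ge c$ for some $b,c>0$. Let
$$\Omega_n=\{J\le2\}\cap\{\mathcal E_n(A_1)\vee\mathcal E_n(A_2)\le b\log n\}.$$

**Step 1) The local time is not small on $\Omega_n$.** In this step we use the original measure. Let $p_{12}$ be the conditional probability of $\{J\le2,\ \Lambda_1>0\}$ given $(Y_1,A_1,Y_2,A_2)$. Let $p_{21}$ be the same function with the two pairs exchanged.

Since $\int\ell_1(a)\,da=1$, for at least one of the two orders $\ell_1$ is positive on a subset of $(-\infty,0)$ of positive measure. The level $a_*$ has a positive density on $(-\infty,0)$. Given also $R_1$ and $R_2$, the other particles form a Poisson process. They all stay below $\inf Z_1$ with probability at least $\exp(-e^{-\inf Z_1}\mathbb E\sup V)>0$. Hence $p_{12}+p_{21}>0$ almost surely.

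The energy condition in $\Omega_n$ is symmetric in the two pairs and has probability at least $c^2$. It follows that $\inf_n\mathbb P(\Omega_n,\ \Lambda_1>0)>0$. So for some $\epsilon>0$ and all $n$,
$$\mathbb P(\Omega_n,\ \Lambda_1>\epsilon)\ge\epsilon. \tag{20}$$
We contradict this by showing that $\Lambda_1\mathbb I_{\Omega_n}\to0$ in probability. For this we may use the reductions of Section 4.1.

**Step 2) Localization near the ties.** Let $r=\lfloor\frac18\log_2n\rfloor$ and consider the scales $2^k$ with $r<k\le2r$. The process $A_j$ is within $Cn^{-1/2}$ of its linear interpolation of mesh $1/n$. Since $2^k\le n^{1/4}$, the function $\dot A_j^{2^k}$ is within $Cn^{-1/4}$ of the averages of $\dot A^n_j$ over the cells of length $2^{-k}$.

This has two consequences on $\Omega_n$, uniformly in $k$. First, $\mathcal E_{2^k}(A_j)\le C\log n$ for $j=1,2$, so the right side of (3) at scale $2^k$ is $o_P(1)$. Second, over any union of such cells, $\dot A_j^{2^k}$ can be replaced by $\dot A_j^n$ in $Q^{2^k}$. The cells that miss $\mathcal T$ cause an error $\tilde O_P(n^{-1/4})$. By Lemma 1 and the Cauchy–Schwarz inequality, the others cause an error $\tilde O_P(2^{-k/4})$.

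Fix $q$, and let $\mathcal O$ be the union of the closed dyadic intervals of length $2^{-q}$ that meet $\mathcal T$. It carries $d\Lambda$, and $|\mathcal O|\to0$ in probability as $q\to\infty$. Let $\kappa$ be uniform on $\{r+1,\dots,2r\}$ and independent of $\mathcal F$. On $\Omega_n$, (3) gives
$$|\lambda_f|\Lambda_1\le\Big|\int_{\mathcal O}dU^{2^\kappa}\Big|+\Big|\int_{\mathcal O}dS^{2^\kappa}\Big|+\sum_{j=1,2}\Big|\int_{\mathcal O}\pi_j\Gamma_j^{2^\kappa}\dot A^n_j\,ds\Big|+o_P(1). \tag{21}$$
By the hypothesis and Proposition 1, each of the first two terms converges in law to $v_f|\mathcal O|^{1/2}|N_1|$, with $N_1$ independent of $\mathcal O$.

**Step 3) Near orthogonality of the scales.** For $k\le k'$, let $\bar\Gamma_j^{k,k'}$ be obtained by averaging $\Gamma_j^{2^{k'}}$ over the cells of length $2^{-k}$. Each of its values is an average of $2^{k'-k}$ centered, finitely dependent variables. So it is $O(2^{-(k'-k)/2})$ in $L^4$. Therefore
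$$\Sigma_{n,j}=2\sum_{r<k\le k'\le2r}\big|\Gamma_j^{2^k}\bar\Gamma_j^{k,k'}\big|_2\qquad\text{satisfies}\qquad\mathbb E\Sigma_{n,j}\le Cr .$$
For $r\ge q$ and all signs $\epsilon_k$, expanding the square gives
$$\int_{\mathcal O}\Big(\sum_k\epsilon_k\Gamma_j^{2^k}\Big)^2ds\le|\mathcal O|^{1/2}\Sigma_{n,j}.$$
Take for $\epsilon_k$ the sign of $\int_{\mathcal O}\pi_j\Gamma_j^{2^k}\dot A^n_j\,ds$. Since $|\dot A_j^n|_2^2=\mathcal E_n(A_j)\le Cr$ on $\Omega_n$, the Cauchy–Schwarz inequality gives there
$$\frac1r\sum_{k=r+1}^{2r}\Big|\int_{\mathcal O}\pi_j\Gamma_j^{2^k}\dot A^n_j\,ds\Big|\le C|\mathcal O|^{1/4}\Big(\frac{\Sigma_{n,j}}r\Big)^{1/2}.$$
The left side is the conditional mean, given $\mathcal F$, of the corresponding term in (21). The last factor is tight and does not depend on $q$.

Letting $n\to\infty$ and then $q\to\infty$ in (21), we obtain $\Lambda_1\mathbb I_{\Omega_n}\to0$ in probability. This contradicts (20). ∎

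### 4.5 Proof of Proposition 4

For a continuous path $x$, put $\nabla_kx(t)=2^{k/2}(x_{(t-2^{-k})_+}-x_t)$.

**Step 1) An ergodic average.** Let $\xi=\xi_0+\int b\,ds+\int\sigma\,dW$ be a continuous Itô semimartingale, possibly multidimensional, and let $\phi$ be bounded and Lipschitz. Put $\bar\phi(\sigma)=\mathbb E\phi(\sigma N)$ for deterministic $\sigma$. Then, as $r\to\infty$,
$$\frac1r\sum_{k=1}^r\phi(\nabla_k\xi(t))\to\bar\phi(\sigma_t)\qquad\text{in }\mathbb P\otimes dt\text{-measure}. \tag{22}$$
To see this, first stop the process so that $\mathbb E\int(|b|+|\sigma|^2)\,ds<\infty$. The contribution of the drift to $\nabla_k\xi$ is $O(2^{-k/2})$ in $L^1(\mathbb P\otimes dt)$.

If $\sigma$ is a simple predictable process, (22) follows from Birkhoff's theorem, because $(\nabla_kW(t))_k$ is a stationary ergodic Gaussian sequence once $2^{-k}\le t$. For general $\sigma$, approximate it by a simple $\sigma'$ and use the bound, uniform in $k$,
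$$\mathbb E\int_0^1\Big|\nabla_k\Big(\int(\sigma-\sigma')\,dW\Big)\Big|^2dt\le\mathbb E\int_0^1|\sigma-\sigma'|^2dt .$$

**Step 2) Use of max-stability.** By Itô's formula, $X=\log\eta$ is a continuous Itô semimartingale. On an extension of the space it has the form in Step 1, with some volatility $\sigma$. Put
$$H_r(t;x)=\frac1r\sum_{k=1}^r\arctan\nabla_kx(t).$$
This functional is bounded, continuous in $t$, and adapted. By (22) and dominated convergence,
$$H_r(\cdot\,;X)\to0\ \text{ in }\mathbb P\otimes dt\text{-measure},\qquad\int_0^1H_r(t;X)\,dX_t\to0\ \text{ in probability}. \tag{23}$$
The stochastic integral is a limit in probability of Riemann sums. So (23) depends only on the law of $X-X_0$, and not on the filtration.

Take independent copies $X_1,X_2$ of $X$ on the product filtered space, with volatilities $\sigma_1,\sigma_2$. By the spectral representation, the semimartingale $X^a=X_1\vee(X_2+a)$ has the law of $X+\log(1+e^a)$. Hence (23) holds for $X^a$, for every $a\in\mathbb R$.

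Let $L^a$ be the semimartingale local time of $D=X_1-X_2$ at $a$. Tanaka's formula reads
$$dX^a=\mathbb I_{\{D>a\}}dX_1+\mathbb I_{\{D\le a\}}dX_2+\tfrac12\,dL^a .$$
By the first part of (23), the integrals of $H_r(\cdot\,;X^a)$ against the first two terms tend to $0$ in probability. By the second part, $\int_0^1H_r(t;X^a)\,dL_t^a\to0$ in probability.

**Step 3) Integration over the level.** The last integral is bounded in absolute value by $\frac\pi2L_1^a$, and $\int L^a_1\,da=\langle D\rangle_1<\infty$. By dominated convergence on the events $\{\langle D\rangle_1\le C\}$, its integral over $a$ also tends to $0$ in probability.

For $a=D_t$ we have $\nabla_kX^a(t)=\nabla_kX_1(t)\vee\nabla_kX_2(t)$. By the extended occupation formula, the integral over $a$ therefore equals
$$\int_0^1\frac1r\sum_{k=1}^r\phi\big(\nabla_kX_1(t),\nabla_kX_2(t)\big)\,(\sigma_{1,t}^2+\sigma_{2,t}^2)\,dt,\qquad\phi(x,y)=\arctan(x\vee y).$$
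Applying (22) to $(X_1,X_2)$, we conclude that almost surely
$$\int_0^1\bar\phi\big(\mathrm{diag}(\sigma_{1,t},\sigma_{2,t})\big)\,(\sigma_{1,t}^2+\sigma_{2,t}^2)\,dt=0 .$$
Since $\arctan$ is odd and strictly increasing, $\mathbb E\arctan(s_1N_1\vee s_2N_2)>0$ whenever $(s_1,s_2)\ne(0,0)$. Hence $\sigma=0$ almost everywhere, and the martingale parts of $X$ and $\eta$ vanish. ∎
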